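# Polynomial-time estimation of high-dimensional location and shape under arbitrary tails, down to the identifiability threshold

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, elliptical symmetry, asymmetric contamination, redescending *M*-estimators, polynomial-time algorithms.

*MSC 2020 subject classifications:* Primary 62H12; secondary 62G35, 68Q25.

## ABSTRACT

A distribution on $\mathbb R^m$ is assumed to give mass at least $\alpha$ to an ellipsoidal shell of fixed proportions, and to be elliptically symmetric on the dilate of the shell's outer ellipsoid having $\lambda$ times its volume. The radial law is unknown, and outside the dilate the distribution is arbitrary. If $\alpha\le\frac12$ or $\alpha\lambda<1$, neither location nor shape is identifiable in high dimensions. If $\alpha>\frac12$ and $\alpha\lambda>1$, we show that both can be estimated in polynomial time at the rates $\sqrt{m/n}$ and $m/\sqrt n$ of the uncontaminated normal model, provided that $m$ is large and $n$ exceeds a fixed power of $m$. In particular, symmetry need only extend beyond a majority shell by the factor $2^{1/m}$ in radius.

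## RÉSUMÉ

On suppose qu'une loi sur $\mathbb R^m$ attribue une masse d'au moins $\alpha$ à une couronne ellipsoïdale de proportions fixées, et qu'elle est à symétrie elliptique sur l'ellipsoïde extérieur dilaté d'un facteur $\lambda$ en volume. Elle est arbitraire ailleurs. Si $\alpha\le\frac12$ ou $\alpha\lambda<1$, ni la position ni la forme ne sont identifiables en grande dimension. Si $\alpha>\frac12$ et $\alpha\lambda>1$, on les estime en temps polynomial aux vitesses du modèle normal non contaminé, dès que $m$ est grand et que $n$ dépasse une puissance fixe de $m$.

## 1. INTRODUCTION AND SUMMARY

In the contamination model of Huber (1964), asymmetric outliers cause a bias which does not vanish as the sample grows. Collins (1976) showed that the bias can be removed when the asymmetry is confined to the tails. Wiens and Zheng (1986) developed this idea for multivariate location and scatter, assuming elliptical symmetry on a central ellipsoid and nothing outside it. In their theory the dimension is fixed, the scale is known, and the central law is known up to symmetric contamination. Their *M*-estimators start from a value found by density estimation and a global search, which they note requires very large samples. This leaves open whether such estimates can be computed, or are accurate, in many dimensions.

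Polynomial-time robust estimation in high dimensions began with Diakonikolas *et al.* (2016) and Lai, Rao, and Vempala (2016). Novikov (2025) treats elliptical laws with a small proportion $\epsilon$ of outliers, and Ivkov and Kothari (2022) obtain bounded error for normal and related laws under heavy contamination. These methods allow outliers anywhere, and an error of order $\epsilon$ is then unavoidable (Chen, Gao, and Ren 2018). Consistent estimators with running time polynomial in the dimension are known for mean-shift outliers (Diakonikolas *et al.* 2025) and for unknown truncation (Lee, Mehrotra, and Zampetakis 2024; Vári-Kakas and Wiedmer 2026). They rely on a parametric form for the underlying law, and do not allow arbitrary tails.

In this paper the radial law is unknown, the tails are arbitrary, and the dimension is large. We determine how far the symmetry must extend beyond a majority of the data. Section 2 presents the model and the main result, Theorem 2.1. Below the threshold $\alpha\lambda=1$, the error of every estimator stays bounded away from zero. Above it, and given polynomially many observations, a polynomial-time estimator attains the rates of the uncontaminated normal model. We know of no published polynomial-time estimator which is even consistent in this model.

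Section 3 constructs starting values. The main idea is there: above the threshold, the parameters can be expressed through finitely many Hermite moments of the *contaminated* sample. This confines them, approximately, to a computable space of bounded dimension. Section 4 shows that a reweighted scoring iteration for a redescending *M*-estimator then reaches the parametric rate. Section 5 eliminates spurious solutions by an exact divergence identity. All three steps rest on one inequality, (3.2), which is where $\alpha\lambda>1$ enters.

Several devices are borrowed. Filtering goes back to Diakonikolas *et al.* (2016), and weighting by a packing program to Cheng, Diakonikolas, and Ge (2019). Dimension reduction by Stein's identity appears in Li (1992), and by gradients of low-degree polynomials in Diakonikolas *et al.* (2021). Selection by pairwise tests follows Birgé (1983). The Appendix uses the certified anticoncentration of Karmalkar, Klivans, and Kothari (2019) and Raghavendra and Yau (2020), and spatial signs as in Novikov (2025).

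## 2. THE MODEL AND THE THRESHOLD

Fix $\alpha,\kappa\in(0,1)$ and $\lambda\ge1$. The law $P$ of $X\in\mathbb R^m$ belongs to $\mathcal P_m(\alpha,\lambda,\kappa)$, with parameter $(\mu,\Sigma)$, if $Y=\Sigma^{-1/2}(X-\mu)$ satisfies:

(C1) $P(\kappa^2m\le|Y|^2\le m)\ge\alpha$.

(C2) The restriction of the law of $Y$ to $\{|y|^2\le\lambda^{2/m}m\}$ is invariant under orthogonal transformations.

The ball in (C2) has $\lambda$ times the volume of $\{|y|^2\le m\}$. No density or moments are assumed, and $\Sigma$ is any positive definite matrix. We estimate $\mu$ and the shape $S=\Sigma/(\det\Sigma)^{1/m}$. There are two obstructions.

EXAMPLE 2.1. Let $\alpha\le\frac12$. An equal mixture of elliptical laws on the surfaces of two distant ellipsoids belongs to the model under two unrelated parameters.

EXAMPLE 2.2. Let $\alpha\lambda<1$ and $r^2=\lambda^{2/m}m$. As in Example 2.2 of Wiens and Zheng (1986), a flat density hides the parameters. Let $P$ be uniform on the union of
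$$E_1=\{|x|^2\le r^2\},\qquad E_2=\{(x-t)^TA(x-t)\le r^2\},$$
where $\det A=1$ and $|t|=\|A-I\|_F=\delta$.

For $X$ uniform on $E_1$, the density of $r^2-|X|^2$ is at most $\frac12$, and the two quadratic forms differ by $O(\delta)$ in $L^2$, uniformly in $m$. So only a fraction $O(\sqrt\delta)$ of $E_1$ lies outside $E_2$. Each of the two shells therefore has mass at least $(1-\kappa^m)/\{\lambda(1+O(\sqrt\delta))\}$. This exceeds $\alpha$ for a small fixed $\delta$ and all large $m$. Both location and shape are thus ambiguous, by an amount independent of $m$ and $n$.

Off the boundary $\alpha\lambda=1$, these are the only obstructions. We call a procedure *polynomial-time* if it uses polynomially many real arithmetic operations, evaluations of fixed functions, eigendecompositions, and semidefinite programs of polynomial size.

THEOREM 2.1. *Let $\alpha>\frac12$ and $\alpha\lambda>1$. There are constants $C,k,m_0$ and a polynomial-time estimator $(\hat\mu,\hat S)$, all depending only on $(\alpha,\lambda,\kappa)$, with the following property. If $m\ge m_0$ and $n\ge m^k$, then for a random sample of size $n$ from any $P\in\mathcal P_m(\alpha,\lambda,\kappa)$, with probability at least $0.99$,*
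$$|\Sigma^{-1/2}(\hat\mu-\mu)|\le C\sqrt{\frac mn},\qquad \|S^{-1/2}\hat SS^{-1/2}-I\|_F\le C\frac m{\sqrt n}.\tag{2.1}$$

The proof occupies Sections 3–6.

REMARKS.

(1) For large $m$ the model contains all normal laws, for which (2.1) gives the minimax rates. The rates therefore cannot be improved.

(2) Consider the class $\mathcal U_{\epsilon,r}$ of Wiens and Zheng with normal central law, and let $H$ be the $\chi_m$ distribution function. They show that identifiability requires $(1-\epsilon)H(r)>\frac12$. Suppose that $(1-\epsilon)H(r)\ge\frac12+\beta$ for a fixed $\beta>0$. We have $H(r)-H(2^{-1/m}r)=O(m^{-1/2})$. Taking the shell with outer radius $\min(2^{-1/m}r,\sqrt{2m})$ shows that, for large $m$, the class lies in $\mathcal P_m(\frac{1+\beta}2,2,\frac12)$. Theorem 2.1 thus applies arbitrarily close to their necessary bound, without knowledge of $r$ or of the scale.

(3) The estimator becomes affine equivariant if the data are first expressed in the frame of the first $m+1$ affinely independent observations. The proof is valid in any initial coordinates.

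(4) The exponent $k$ is not optimized, and the value given by the proof grows near the boundary of the region. We do not study rounding errors or the case $\alpha\lambda=1$.

### 2.1. Conventions and Tools.

Positive constants $c,C$ depend only on $(\alpha,\lambda,\kappa)$ and may change from line to line. Terms $o(1)$ tend to zero as $m\to\infty$, uniformly over the model. The sample is split into three parts, each of whose sizes we again call $n$. We write $Pf=\int f\,dP$, and $P_n$ for the empirical law of the part in use.

For vector-valued $f$ we have $E|(P_n-P)f|^2\le P|f|^2/n$. If $|f|$ is bounded by a fixed power of $m$ and $k$ is large, it follows that $|(P_n-P)f|\le1/m$ with probability $1-o(1)$. We refer to this as *sampling*. The exponent $k$ is chosen last.

Let $\gamma=N(0,I_m)$, and let $U$ have the uniform law $\sigma$ on $\{|u|^2=m\}$. For either law, a polynomial $p$ of degree at most $j$ satisfies
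$$\|p\|_{L^r}\le(r-1)^{j/2}\|p\|_{L^2},\qquad r\ge2\tag{2.2}$$
(Nelson 1973; Beckner 1992). In particular, a quadratic of bounded $L^2$ norm has $Ee^{c|p|}\le C$. The two $L^2$ norms are written $\|p\|_\gamma$ and $\|p\|_\sigma$.

For a quadratic $p(x)=p_0+b\cdot x+x^T\Gamma x$, with $\Gamma$ symmetric, put
$$\|p\|^2=p_0^2+|b|^2+\|\Gamma\|_F^2+(\operatorname{tr}\Gamma)^2.$$
For traceless symmetric $\Gamma$ and $\Delta$,
$$E(U^T\Gamma U)(U^T\Delta U)=\frac{2m}{m+2}\langle\Gamma,\Delta\rangle.\tag{2.3}$$
Hence $Ep(RU)^2\le C\|p\|^2$ for bounded $R$.

Call $(t,A)$ *moderate* if $\det A=1$, $A\succeq cI$, and $|t|+\|A-I\|_F\le C$. The logarithms of the eigenvalues of $A$ then sum to zero, so that
$$0\le\operatorname{tr}(A-I)\le C\|A-I\|_F^2.\tag{2.4}$$
For moderate $(t,A)$ and $c\le\varrho\le C$, the substitution $x=t+\varrho A^{-1/2}z$ changes $\|p\|$ by at most a constant factor.

Suppose that a matrix with eigenvalues in $[c,C]$ is within Frobenius distance $\delta\le C$ of such an $A$. Normalizing its determinant to one multiplies it by $1+O(\delta/\sqrt m)$, and so keeps it within $C\delta$ of $A$.

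Given weights $\omega_i\in[0,1]$ and scores $e_i\ge0$ with $\sum\omega_ie_i>0$, a *filtering step* multiplies each positive $\omega_i$ by $1-e_i/\max\{e_l:\omega_l>0\}$.

LEMMA 2.1. *A sequence of filtering steps has length at most $n$. If $\sum_{i\in\mathcal G}e_i\le\zeta\sum_i\omega_ie_i$ at each step, then the index set $\mathcal G$ loses total weight at most $\zeta n$.*

*Proof.* Each step sets a weight to zero, and at most a fraction $\zeta$ of the weight it removes comes from $\mathcal G$. ∎

### 2.2. The Weight Function.

Choose $\alpha'\in(\frac12,\alpha)$ and $0<\Lambda_1<\Lambda<2\log\lambda$ with $\alpha'e^{\Lambda_1/2}>1$. Define $\eta$ by $\Lambda+8\eta=2\log\lambda$, and put $b_0=1/(e^{\Lambda_1/2}-1)$. Then $\alpha'>b_0(1-\alpha')$.

Take the function equal to $1$ for $s\le0$, to $(1+b_0)e^{-s/2}-b_0$ on $[0,\Lambda_1]$, and to $0$ thereafter. Convolving it with a smooth density on $[0,\Lambda-\Lambda_1]$ gives a function $h_0$ with $h_0+2h_0'\ge-b_0$. Let $h_1$ be smooth and nondecreasing, equal to $0$ below $\kappa^2/4$ and to $1$ above $\kappa^2/2$. Put
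$$h(s)=h_0(s-m)h_1(s/m),\qquad \tilde h(s)=h(s)+2sh'(s)/m.$$
Then $h$ vanishes off $[\kappa^2m/4,\ m+\Lambda]$, each of its derivatives is bounded uniformly in $m$, and
$$\tilde h\ge0\ \text{ on }[0,m],\qquad \tilde h=1\ \text{ on }[\kappa^2m/2,m],\qquad \tilde h\ge-b_0-o(1)\ \text{ everywhere}.\tag{2.5}$$

## 3. INITIAL ESTIMATORS

### 3.1. An Estimator with Bounded Error.

THEOREM 3.1. *Under the assumptions of Theorem 2.1, one can compute from the first subsample, in polynomial time, affine coordinates $x$ in which, with probability $1-o(1)$,*
$$|y|^2=q(x)/\varrho_0^2,\qquad q(x)=(x-\mu)^TK(x-\mu),$$
*where $(\mu,K)$ is moderate and $c\le\varrho_0\le C$.*

The proof is in the Appendix. We condition on this event and use these coordinates from now on. It suffices to estimate $(\mu,K)$ in the Euclidean and Frobenius norms.

Call a scale $\varrho$ *admissible* if
$$\varrho^2\le(1+3\eta/m)\varrho_0^2,\qquad P(\kappa^2m/2\le q/\varrho^2\le m)\ge\alpha'.\tag{3.1}$$
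By (2.5), an admissible scale satisfies
$$a:=P\tilde h(q/\varrho^2)\ge\alpha'-b_0(1-\alpha')-o(1)\ge c.\tag{3.2}$$
It also has $\varrho\ge\kappa\varrho_0$, because the shells in (C1) and (3.1) must meet.

The law $P$ is symmetric on $\mathcal I=\{\kappa^4m/8\le|y|^2\le\lambda^{2/m}m\}$. Since $\lambda^{2/m}m\ge m+\Lambda+8\eta$, for admissible $\varrho$ we have
$$\mathcal I\supset\{\kappa^2m/8\le q/\varrho^2\le m+\Lambda+4\eta\}.\tag{3.3}$$

Let $\varrho^2$ run through the powers of $1+\eta/(2m)$ in a fixed interval large enough to surround all possible values of $\varrho_0^2$. This *grid* has $O(m)$ members. One of them, $\varrho_*$, has $\varrho_*^2/\varrho_0^2\in[1+2\eta/m,\ 1+3\eta/m]$ and is admissible.

### 3.2. Moments of the Directions.

Write $x=Ru$ with $|u|^2=m$. On $\mathcal I$ we have $c\le R\le C$. We now use the second subsample.

LEMMA 3.1. *There is $C_1$ such that, for each fixed $j\ge1$, with probability $1-o(1)$,*
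$$P_n\{1_{\mathcal I}\,p(u)^2\}\le C_1^j\|p\|_\sigma^2\quad\text{for all $p$ of degree at most $j$}.\tag{3.4}$$

*Proof.* Condition on $q=r^2$ within $\mathcal I$. Then $x$ has the cone measure, with vertex $\mu$, on the ellipsoid $\{q=r^2\}$. Its density relative to the cone measure with vertex $0$ is
$$\frac{(x-\mu)^TK(x-\mu)}{x^TK(x-\mu)}=\frac{r^2}{r^2+O(r)}\le2.$$
As $\det K=1$, the cone measure with vertex $0$ gives $u$ the density $(|x|/r)^m$ relative to $\sigma$. So the conditional density $\pi$ of $u$ satisfies $\pi\le2e^{C|\ell|}$, where $\ell=q-|x|^2$.

By (2.4), $\|\ell\|\le C$, and hence $\int\pi^{1+c}d\sigma=E\pi^c\le C$. Hölder's inequality and (2.2) give (3.4) with $P$ in place of $P_n$. Finally apply sampling to the Gram matrix of an orthonormal basis of these polynomials. The squares of such a basis sum to its cardinality, which is at most $(m+1)^j$. ∎

Any quadratic splits as $p_0+Rp_1(u)+R^2p_2(u)$. Applying (2.2) to each part gives the following. If a measure $Q$ on $\{R\le C\}$ has $Qp(u)^2\le B\|p\|_\sigma^2$ for all $p$ of degree at most $2j$, then
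$$Qp(x)^{2j}\le B\,(Cj\|p\|)^{2j}\quad\text{for all quadratics }p.\tag{3.5}$$

### 3.3. A Short List of Starting Values.

THEOREM 3.2. *Under the assumptions of Theorem 2.1, fix $\delta_0>0$, and let $k$ and $m_0$ be large enough in terms of $\delta_0$. For each scale in the grid one can compute, in polynomial time, a list of boundedly many pairs $(t,A)$ with $\det A=1$. With probability $1-o(1)$, the list for $\varrho_*$ contains a pair with $|t-\mu|+\|A-K\|_F\le\delta_0$.*

*Proof.* Divide $x$ by the given scale. We analyse the case of $\varrho_*$, which then equals $1$. Small constants $\zeta,\varepsilon,\xi$ are chosen in that order, and $C'$ denotes constants which may depend on $\zeta$ and $\varepsilon$.

*(a) Filtering.* Give weight one to the observations in the region $\{c\le R\le C\}$ containing $\mathcal I$, and zero to the rest. Let $k_2$ be the integer chosen in (c). For $j=1,\dots,k_2$ in turn, filter with scores $p(u_i)^2$ for as long as some $p$ of degree at most $j$ violates
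$$Qp(u)^2\le\zeta^{-1}(2C_1)^j\|p\|_\sigma^2,\qquad Q=n^{-1}\sum\omega_i\delta_{x_i}.\tag{3.6}$$
Finding such a $p$ is an eigenvalue problem. At the end (3.6) holds for all $j\le k_2$. By (3.4) and Lemma 2.1, $(P_n-Q)(\mathcal I)\le\sum_j\zeta2^{-j}\le\zeta$.

*(b) Three identities.* Put
$$\Delta=K-I,\quad D=K^{-1}-I,\quad \ell=q-|x|^2,\quad \nu=\tfrac12\nabla\ell=\Delta(x-\mu)-\mu.$$
For a function $f$ of one variable, with $f,f',f''$ evaluated at $\ell(x)$, define
$$\begin{aligned}
A_1[f]&=fx-2R^2f'\nu,\\
A_2[f]&=R^{-2}A_1[f]\,(x-\mu)^T-fI,\\
A_3[f]&=f\,(R^{-2}xx^T-I)-2f'(x\nu^T+\nu x^T)+R^2(4f''\nu\nu^T+2f'\Delta).
\end{aligned}$$
We measure these in the Euclidean, operator and Frobenius norms respectively. For unit vectors $e,e'$ and symmetric $\Gamma$ with $\|\Gamma\|_F=1$, each of $e\cdot A_1$, $e^TA_2e'$ and $\langle\Gamma,A_3\rangle$ is a sum of at most four terms
$$R^lf^{(i)}(\ell)\,p(x),\qquad |l|\le2,\quad i\le2,\quad p\text{ quadratic},\quad\|p\|\le C.\tag{3.7}$$
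Here we use that $x^T\Gamma x-R^2\operatorname{tr}\Gamma$ is a traceless form, and that $\Gamma\Delta$ and $\Delta\Gamma\Delta$ have bounded trace.

Take $f=f_s:=h(s+\cdot)$ with $s=|x|^2$. Then $f^{(i)}(\ell)=h^{(i)}(q)$, which vanishes off $\mathcal I$. Put $\rho=q/m$. Conditionally on $q$, within $\mathcal I$, the vector $x-\mu$ has mean zero and covariance $\rho(I+D)$. Since $\Delta(I+D)=-D$, this gives
$$E\nu=-\mu,\qquad E\nu(x-\mu)^T=-\rho D,\qquad Ex\nu^T=-\rho D-\mu\mu^T,\qquad E\nu\nu^T=-\rho D\Delta+\mu\mu^T.$$

Replacing $R^2=\rho-\ell/m$ by $\rho$ changes each $PA_i$ by $O(m^{-1/2})$. The largest error comes from $x^T\Gamma x$, whose $L^2$ norm on $\mathcal I$ is $O(\sqrt m)$. Using $\Delta=-D-D\Delta$, we obtain
$$PA_1=a\mu+o(1),\qquad PA_2=aD+o(1),\qquad PA_3=aD+a'D\Delta+a''\mu\mu^T+o(1).\tag{3.8}$$
Here $a$ is as in (3.2) and $|a'|+|a''|\le C$. By sampling, (3.7) and the Cauchy–Schwarz inequality for $P_n$ on $\mathcal I$, the same relations hold for $QA_i[f_s]$ with an additional error $C\sqrt\zeta$.

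*(c) Polynomial approximation.* By (3.5) and (3.6) there is $c_1>0$, independent of $\zeta$ and $k_2$, such that
$$\Big\|\sum_{j\le k_2/2}\frac{(c_1|\ell|)^j}{j!}\Big\|_{L^2(Q)}\le C\zeta^{-1/2}.\tag{3.9}$$
Consider the norm $\sup_te^{-c_1|t|}(|f|+|f'|+|f''|)(t)$. Bernstein's weighted approximation theorem states that a continuous function which is $o(e^{c_1|t|})$ at infinity can be approximated by polynomials, uniformly with weight $e^{-c_1|t|}$; see Lubinsky (2007). Applying it to $f_s''$ and integrating twice approximates $f_s$ in our norm.

The functions $f_s$ lie in a fixed bounded subset of $C^3(\mathbb R)$, which is precompact in this norm. The path $s\mapsto f_s$, $cm\le s\le Cm$, has speed at most $Ce^{-c_1|s-m|}+C/m$, and so has bounded length. The range of $s$ therefore splits into at most $C'$ intervals $I_b$, on each of which $f_s$ is within $\varepsilon$ of one polynomial $F_b$. These polynomials have degree at most $k_1\le C'$ and coefficients at most $C'$. The intervals do not depend on the unknown parameters.

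The approximation errors are also at most $C'(1+|t|)^{k_1}$. So we may fix $k_2\ge2k_1+3$ such that they are everywhere at most $2\varepsilon\sum_{j\le k_2/2}(c_1|t|)^j/j!$. By (3.7) and (3.9), replacing $f_s$ by $F_b$ on $I_b$ changes each $QA_i$ by at most $C\varepsilon/\zeta$. This bound covers the outliers remaining in $Q$.

*(d) Reduction of dimension.* Let $\partial^*=u-\nabla_u$, the adjoint of the gradient in $L^2(\gamma)$. Put $\Phi(u)=F_b(\ell(Ru))$, with $R$ held fixed. Differentiation gives
$$A_1[F_b]=R\,\partial^*\Phi,\qquad A_2[F_b]e=R^{-1}\partial^*\{e\cdot(Ru-\mu)\,\Phi\},\qquad A_3[F_b]=\partial^*\partial^{*T}\Phi.$$
Expand in powers of $R$, and let $Q_{bl}$ be the image of $1\{|x|^2\in I_b\}R^l\,dQ$ under $x\mapsto u$, for $-1\le l\le2k_1+1$. After the replacement in (c), $QA_1$ and $QA_2e$ are sums of at most $C'$ terms $Q_{bl}(\partial^*p)$. Likewise $QA_3$ is a sum of terms $Q_{bl}(\partial^*\partial^{*T}p)$. The polynomials $p$ are unknown, but they have degree at most $2k_1+1$, and $\|p\|_\gamma\le C'$ by (2.2).

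For polynomials of degree at most $k_2$ we have $\|p\|_\sigma\le C'\|p\|_\gamma$. Indeed, a standard normal vector is $(1+T/\sqrt m)U$, where $T$ is independent of $U$ and has density bounded below on $[-1,1]$; and for fixed $U$, $p$ is a polynomial in $T$.

By (3.6), each $Q_{bl}$ is therefore represented on these polynomials as $Q_{bl}(p)=\gamma(L_{bl}\,p)$, with $\deg L_{bl}\le k_2$ and $\|L_{bl}\|_\gamma\le C'$. The coefficients of $L_{bl}$ are Hermite moments of the weighted sample, and so are computable. We have
$$Q_{bl}(\partial^*p)=\gamma(p\,\nabla L_{bl}),\qquad Q_{bl}(\partial^*\partial^{*T}p)=\gamma(p\,\nabla^2L_{bl}).\tag{3.10}$$

Form the nonnegative operators
$$\sum_{b,l}\gamma(\nabla L_{bl}\otimes\nabla L_{bl}),\qquad \sum_{b,l}\gamma(\nabla^2L_{bl}\otimes\nabla^2L_{bl}),$$
acting on vectors and on symmetric matrices. Their traces are at most $C'$, because $\gamma|\nabla L|^2\le k_2\|L\|_\gamma^2$ when $\deg L\le k_2$. Let $W_1$ and $W_2$ be spanned by their eigenvectors with eigenvalues above $\xi$. These spaces have dimension at most $C'/\xi$. By Cauchy–Schwarz, the two quantities in (3.10) lie within $C'\sqrt\xi$ of $W_1$ and $W_2$ respectively.

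Put $\varepsilon_1=C(\sqrt\zeta+\varepsilon/\zeta)+C'\sqrt\xi+o(1)$, which can be made as small as we please. Let $\Pi$ project onto $W_1$. Since $a\ge c$, (3.8) yields
$$|(I-\Pi)\mu|\le\varepsilon_1,\qquad\|(I-\Pi)D\|_{\rm op}\le\varepsilon_1,\qquad \operatorname{dist}(aD+a'D\Delta+a''\mu\mu^T,\,W_2)\le\varepsilon_1.$$
Now $\|(I-\Pi)D\Delta\|_F\le\varepsilon_1\|\Delta\|_F$, and $D\Delta$ is symmetric. So $D\Delta$ is within $C\varepsilon_1$ of $\Pi D\Delta\Pi$, and similarly for $\mu\mu^T$. Hence $D$ is within $C\varepsilon_1$ of the space $W_3=W_2+\{\Pi\Gamma\Pi:\Gamma=\Gamma^T\}$, which has bounded dimension.

Take a fine net of pairs $(t,\tilde D)$ in a bounded part of $W_1\times W_3$. Whenever $I+\tilde D$ is positive definite, list $t$ together with $(I+\tilde D)^{-1}$, normalized to determinant one. ∎

## 4. THE *M*-ESTIMATORS

### 4.1. The Iteration.

Given a scale, divide $x$ by it. From a current value $(t,A)$ put
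$$d_i=(x_i-t)^TA(x_i-t),\qquad J=\{i:\kappa^2m/4\le d_i\le m+\Lambda\}.$$
However small the fixed error $\delta_0$, in high dimensions $J$ may contain all the outliers. We therefore choose weights $\omega_i\in[0,1]$, vanishing off $J$, to maximize $\sum\omega_i$ subject to
$$n^{-1}\sum\omega_ip(u_i)^2\le C_1^4\|p\|_\sigma^2\quad\text{for all $p$ of degree at most }4.\tag{4.1}$$
This is a semidefinite program. With $g(s)=mh(s)/s$, compute
$$\hat a=n^{-1}\sum\omega_i\tilde h(d_i),\qquad T_1=n^{-1}\sum\omega_ih(d_i)(x_i-t),$$
$$T_2=n^{-1}\sum\omega_ig(d_i)\{(x_i-t)(x_i-t)^T-d_iA^{-1}/m\}.$$
The next iterate is defined by
$$t_+=t+\frac{T_1}{\hat a},\qquad A_+^{-1}\propto A^{-1}+\frac{m+2}{m}\,\frac{T_2}{\hat a},\qquad\det A_+=1.\tag{4.2}$$
A run is abandoned if this is undefined or not positive definite.

### 4.2. The Rate of Convergence.

THEOREM 4.1. *Under the assumptions of Theorem 2.1, there is $\delta_0>0$ such that the following holds with probability at least $0.995$. For every admissible scale, and every start with $\det A=1$ and $|t-\mu|+\|A-K\|_F\le\delta_0$, the result of $\lceil\log_2n\rceil+1$ steps satisfies*
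$$|t-\mu|\le C\sqrt{m/n},\qquad\|A-K\|_F\le Cm/\sqrt n.$$

*Proof.* Given the weights, (4.2) commutes with volume-preserving affine maps. We may thus calculate in the coordinates $z=K^{1/2}(x-\mu)$, where the true value is $(0,I)$. Put $s=|z|^2$ and
$$\phi=(1,\ z,\ zz^T-sI/m,\ s/m).$$
Every quadratic $p$ is a linear function of $\phi$ with coefficient norm at most $\|p\|$.

For vector-valued $f$, symmetrization and Doob's inequality give
$$E\sup_r|(P_n-P)(f1\{q\le r\})|^2\le CP|f|^2/n.$$
Each $F\in\{h,h',g,g',\tilde h\}$ has bounded variation, and $F(s)$ vanishes off $\mathcal I$, where $|\phi|\le Cm$. So with probability at least $0.999$, for all these $F$ and all admissible scales,
$$|(P_n-P)Fz|\le C\sqrt{\frac mn},\quad|(P_n-P)F\phi|\le\frac{Cm}{\sqrt n},\quad\|(P_n-P)F\phi\phi^T\|_F\le\frac{Cm^2}{\sqrt n}.\tag{4.3}$$
Assume (4.3), and (3.4) for $j=4$. The rest of the argument is deterministic.

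Let $\delta=|t|+\|A-I\|_F$ be small, and let $\Delta$ now be the traceless part of $A-I$. By (2.4), in the norm $\|\cdot\|$,
$$\ell:=d-s=z^T\Delta z-2t\cdot z+O(\delta^2).$$
By (3.3), an observation of $J$ outside $\mathcal I$ has $|\ell|\ge4\eta$. By (4.1) and (3.5), such observations carry total weight at most $C\delta^4n$. The indicator of the observations of $J$ in $\mathcal I$ is feasible for (4.1). Maximality therefore implies that these lose total weight at most $C\delta^4n$ as well.

Let $F\in\{h,g\}$, and let $p$ be a quadratic with $\|p\|\le C$. Cauchy–Schwarz, followed by Taylor's formula and the bound on fourth moments, gives
$$n^{-1}\sum\omega_iF(d_i)p(z_i)=P_n\{1_{\mathcal I}F(d)p\}+O(\delta^2)=P_n[\{F(s)+F'(s)\ell\}p]+O(\delta^2).\tag{4.4}$$
In the same way $\hat a=a+O(\delta+m/\sqrt n)$.

Put $\delta'=\delta^2+\delta m^2/\sqrt n$. Take $F=h$ and $p=e\cdot(z-t)$ in (4.4). Symmetry and (4.3) give
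$$T_1=-P\{h+2sh'/m\}\,t+O(\delta'+\sqrt{m/n})=-at+O(\delta'+\sqrt{m/n}).$$

For $\langle\Gamma,T_2\rangle$ with $\|\Gamma\|_F=1$, the relevant quadratic is
$$p=(z-t)^T\{\Gamma-A\operatorname{tr}(\Gamma A^{-1})/m\}(z-t).$$
By (2.4), the matrix in braces has trace $\langle\Gamma,\Delta\rangle+O(\delta^2)$. So $p$ has spherical mean $\langle\Gamma,\Delta\rangle s/m+O(\delta^2)$. Also $\|p-z^T\Gamma_0z\|\le C\delta$, where $\Gamma_0$ is the traceless part of $\Gamma$. By (2.3), the coefficient of $\langle\Gamma,\Delta\rangle$ in the expectation of (4.4) is
$$P\Big\{\frac{sg}m+\frac{2s^2g'}{m(m+2)}\Big\}=P\Big\{h+\frac{2(sh'-h)}{m+2}\Big\}=\frac{ma}{m+2}.$$
Hence $T_2=\frac{ma}{m+2}\Delta+O(\delta'+m/\sqrt n)$.

Since $A^{-1}=I-\Delta+O(\delta^2)$ and $a\ge c$, we conclude that
$$|t_+|\le C(\delta'+\sqrt{m/n}),\qquad\|A_+-I\|_F\le C(\delta'+m/\sqrt n).$$
For small $\delta_0$ and $n\ge m^5$ this gives $\delta_+\le\delta/2+Cm/\sqrt n$. After $\lceil\log_2n\rceil$ steps, $\delta\le Cm/\sqrt n$. Then $\delta'\le Cm^3/n\le C\sqrt{m/n}$, and one more step gives both assertions. ∎

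## 5. THE CHOICE AMONG SOLUTIONS

Run the iteration from each pair listed in Theorem 3.2, at its own scale. Keep the results which are moderate, with constants slightly weaker than those of Theorem 3.1. This leaves $O(m)$ *candidates* $(t,A,\varrho)$. One of them, the *good* candidate, has scale $\varrho_*$ and error at most $Cm/\sqrt n$. The others may be spurious.

### 5.1. A Test between Two Candidates.

Label two candidates so that $\varrho_1\le\varrho_2$. In the coordinates $z=A_1^{1/2}(x-t_1)/\varrho_1$, write
$$(x-t_2)^TA_2(x-t_2)/\varrho_1^2=d(z)=(z-t)^TA(z-t).$$
The pair $(t,A)$ is moderate. Put
$$\delta^2=|t|^2+\|A-I\|_F^2,\qquad s=|z|^2=mR^2,\qquad \nu=A(z-t),\qquad v=m(d/s-1).$$
Let $\chi$ be smooth and nonincreasing, equal to $1$ below $\eta$ and to $0$ above $2\eta$. For a constant $M$, define
$$\varphi=h(s)R^{-M}\chi(v),\qquad\Psi=\frac1m\operatorname{div}\big[\varphi\,\{|\nu|^2z-(z\cdot\nu)\nu\}\big].\tag{5.1}$$

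THEOREM 5.1. *Under the assumptions of Theorem 2.1, there are constants $M$ and $c_0>0$ such that:*

(i) *If $(t_2,A_2)=(\mu,K)$ and $\varrho_2$ is admissible, then $P\Psi=0$.*

(ii) *If $(t_1,A_1)=(\mu,K)$ and $\varrho_1$ is admissible, then $P\Psi\ge2c_0\delta^2$.*

*Proof.* On the support of $\varphi$ we have $s\le m+\Lambda$ and $d\le m+\Lambda+3\eta$. Since $\varrho_1\le\varrho_2$, in either case this support lies in the region of symmetry. It avoids both centres.

A smooth vector field tangent to all spheres about the origin has zero flux through each of them. Differentiating in the radius shows that its divergence has mean zero on each sphere. The field in (5.1) is orthogonal to $\nu$, and so is tangent to the level sets of $d$. As divergence is invariant under affine changes of coordinates, (i) follows.

For (ii), let $\nu_\perp$ be the component of $\nu$ orthogonal to $z$. Then
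$$|\nu|^2z-(z\cdot\nu)\nu=|\nu_\perp|^2z-(z\cdot\nu)\nu_\perp.$$
The last term is tangent to spheres and contributes nothing. Let $G(R)$ be the mean of $\chi(v)|\nu_\perp|^2$ at $z=RU$, and put $G_M=R^{-M}G$. Then
$$P\Psi=P\{\tilde h(s)G_M(R)\}+m^{-1}P\{h(s)RG_M'(R)\}.\tag{5.2}$$
We claim that, for $\kappa/2\le R\le2$,
$$c\delta^2\le G\le C\delta^2,\qquad|G'|\le C\delta^2.\tag{5.3}$$

At $z=RU$, the vector $\nu_\perp$ is the projection of $R(A-I)U-At$ orthogonal to $U$, and
$$v=U^T(A-I)U-2t^TAU/R+t^TAt/R^2.$$
The upper bounds follow from (2.2) and (2.4), on differentiating in $R$.

For the lower bound write $U=\sqrt mZ/|Z|$ with $Z\sim\gamma$. By (2.4), uniformly in the parameters,
$$v=v_0+o_P(1),\qquad|\nu_\perp|^2=w_0+o_P(\delta^2),$$
where
$$v_0=(Z-t/R)^TA(Z-t/R)-|Z|^2,\qquad w_0=|R(A-I)Z-At|^2.$$
Since $\det A=1$, $e^{-v_0/2}$ is the density of $N(t/R,A^{-1})$ relative to $\gamma$. Under that normal law $v_0$ is a quadratic of bounded $L^2$ norm. Hence $Ee^{-v_0/2}=1$ and $Ee^{-(1+c)v_0/2}\le C$. Hölder's inequality gives
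$$1-e^{-\eta/4}\le E\,e^{-v_0/2}1\{v_0\le\eta/2\}\le C\Pr(v_0\le\eta/2)^{c/(1+c)}.$$
So $\Pr(v_0\le\eta/2)$ is bounded below.

A nonnegative quadratic in normal variables satisfies $\Pr(w_0\le\theta Ew_0)\le C\sqrt\theta$ (Carbery and Wright 2001), and here $Ew_0\ge c\delta^2$. Thus $v\le\eta$ and $|\nu_\perp|^2\ge c\delta^2$ hold together with probability at least $c$. This proves (5.3).

By (5.3), we can fix $M$ so that $G_M$ is decreasing on $[\kappa/2,2]$. Then (2.5), (3.1) and (5.2) give
$$P\Psi\ge G(1)\{\alpha'-b_0(1-\alpha')-o(1)\}-C\delta^2/m\ge2c_0\delta^2.\qquad∎$$

### 5.2. Proof of Theorem 2.1.

Use the third subsample. For each pair of candidates with $\delta\ge n^{-1/8}$, eliminate the second if $P_n\Psi>c_0\delta^2$, and the first otherwise.

The function $\Psi$ and its derivatives in $(t_1,A_1,t_2,A_2)$ are bounded by $m^C$. By Chebyshev's inequality, with probability $1-o(1)$ all $O(m^2)$ statistics are within $m^C/\sqrt n$ of their expectations. Replacing the good candidate by $(\mu,K,\varrho_*)$ changes $\Psi$ and $\delta$ by at most $m^C/\sqrt n$. For large $k$ these errors are $o(n^{-1/4})$. By Theorem 5.1, the good candidate wins all its comparisons. Every survivor $(t,A)$ is therefore within $Cn^{-1/8}$ of $(\mu,K)$.

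Take any survivor, and put $d(x)=(x-t)^TA(x-t)$. Then $|d-q|=o(1)$ on $\{|x|^2\le Cm\}$. Let $\varrho$ be the smallest scale in the grid with
$$P_n(2\kappa^2m/3\le d/\varrho^2\le m-\eta)\ge(\alpha+\alpha')/2.$$
With probability $1-o(1)$, the empirical distribution function of $q$ is uniformly within $o(1)$ of the true one. Then $\varrho_*$ meets this requirement by (C1), so that $\varrho\le\varrho_*$. Moreover $\varrho$ satisfies the second condition in (3.1). Thus $\varrho$ is admissible.

Run the iteration once more on the second subsample, from $(t,A)$ at scale $\varrho$. Theorem 4.1 is uniform in the start and the scale, and so applies. Transforming back to the original coordinates gives (2.1). Every step takes polynomial time, and the total failure probability is at most $0.005+o(1)$. ∎

## 6. APPENDIX: PROOF OF THEOREM 3.1

Put $N=\lceil\alpha'n\rceil$, and let $\mathcal G$ index the first $N$ observations in the shell of (C1). These exist with probability $1-o(1)$. The corresponding $y_i$ are independent copies of $RU$, with $R\in[\kappa,1]$ independent of $U$.

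### 6.1. Bounds in the Operator Norm.

Let $\bar x_i=(1,x_i)$. For $v\in\mathbb R^{m+1}$ write $t_i=v\cdot\bar x_i=a+b\cdot y_i$, where $(a,b)$ is now an invertible linear function of $v$. Put $f=a^2+|b|^2$ and $\zeta=\min(2-1/\alpha',\frac12)$.

The variables $T=(a+Rb\cdot U)/\sqrt f$ are uniformly sub-Gaussian. They also satisfy $\Pr(|T|\le\theta)\le C\sqrt\theta$. To see this, use the bounded density of $U_1$ when $|b|^2\ge\theta f$, and Chebyshev's inequality otherwise.

Hence $\sin(BT)/(BT)$ has uniformly small $L^2$ norm for large $B$. Its Taylor polynomial of degree $2j$ differs from it by at most $(CB\sqrt j)^{2j+2}/(2j+3)!$ in $L^2$. We may therefore fix an even polynomial $p$, of degree $2j$, with $p(0)=1$ and $Ep(T)^2\le\zeta/8$ for all such $T$.

Put $\Pi(t)=f^jp(t/\sqrt f)$, a form of degree $j$ in $(t^2,f)$. Write $F_1\preccurlyeq F_2$ if $F_2-F_1$ is a sum of squares of polynomials in $v$. With probability $1-o(1)$,
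$$f^{2j}\preccurlyeq2\Pi(t_i)^2+Ct_i^{4j},\qquad N^{-1}\sum_{\mathcal G}\Pi(t_i)^2\preccurlyeq\frac\zeta4f^{2j}.\tag{6.1}$$
In the first relation the difference is, for large $C$, a nonnegative binary form in $(t_i^2,f)$, and hence a sum of squares.

For the second, $\frac\zeta8f^{2j}-E\Pi^2$ is a binary form of even degree in $(a^2,|b|^2)$, nonnegative on the positive quadrant. It therefore equals $s_0+a^2|b|^2s_1$, with $s_0,s_1$ sums of squares. By sampling, the difference between the empirical and expected values is a quadratic form in $(a,b)^{\otimes2j}$ whose matrix has norm at most $\zeta/8$. This proves (6.1). Sampling also gives
$$N^{-1}\sum_{\mathcal G}t_i^2\preccurlyeq2f,\qquad N^{-1}\sum_{\mathcal G}t_i^{4j}\le Cf^{2j}.$$

Start with unit weights, and let $H=N^{-1}\sum\omega_i\bar x_i\bar x_i^T$. Fix a small $\tau>0$. By semidefinite programming, seek a linear functional $\mathcal L$ on polynomials in $(v,w_1,\dots,w_n)$ of degree at most $4j+2$ such that:

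- $\mathcal L(1)=1$, and $\mathcal L$ is nonnegative on squares;
- $\mathcal L$ vanishes on multiples of $w_i^2-w_i$ and of $\sum w_i-N$;
- $\mathcal L(v^THv)=1$ and $\mathcal L(N^{-1}\sum w_it_i^{4j})\le\tau^{2j}$.

Suppose that $\mathcal L$ exists. Both $w_i$ and $1-w_i$ act as squares under $\mathcal L$, and $2N-n\ge\zeta N$. So (6.1) gives
$$\zeta\,\mathcal L f^{2j}\le\mathcal L\Big(N^{-1}\sum_{\mathcal G}w_if^{2j}\Big)\le\frac\zeta2\,\mathcal Lf^{2j}+C\tau^{2j}.$$
The difference between $f^{2j}$ and any of its tangent lines is a sum of squares, so $(\mathcal Lf)^{2j}\le\mathcal Lf^{2j}$. Thus $\mathcal Lf\le C\tau$.

The scores $e_i=\mathcal L(t_i^2)$ satisfy $\sum\omega_ie_i=N$ and $\sum_{\mathcal G}e_i\le C\tau N\le N/4$. Filter with them, and repeat until the program is infeasible. By Lemma 2.1, $\mathcal G$ retains weight at least $N/2$.

At termination, take any $v$ with $v^THv=1$. Evaluation at $(v,1_{\mathcal G})$ is infeasible, so $Cf^{2j}>\tau^{2j}$. Hence $v^THv\le Cf$ for all $v$. Conversely, $p^2\ge\frac12$ near zero, so (6.1) shows that at most $N/4$ members of $\mathcal G$ have $t_i^2\le cf$. Hence $v^THv\ge cf/4$.

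In the coordinates $y$, the weighted mean is therefore bounded. The weighted covariance matrix, being a bounded multiple of a Schur complement of $H$, has eigenvalues in $[c,C]$. After standardizing by these two, $x=\mu+By$, with $|\mu|\le C$ and a matrix $B$ whose singular values lie in $[c,C]$.

### 6.2. Bounds in the Frobenius Norm.

Put $\Omega=mBB^T/\operatorname{tr}(BB^T)$ and $\Phi_i=mx_ix_i^T/|x_i|^2$, with $\Phi_i=0$ if $x_i=0$. For symmetric $\Gamma$ with $\|\Gamma\|_F=1$, let $\Gamma_0=\Gamma-\langle\Gamma,\Omega\rangle I/m$. Then $\|\Gamma_0\|_F\le C$, the matrix $B^T\Gamma_0B$ is traceless, and on $\mathcal G$
$$\langle\Gamma,\Phi_i-\Omega\rangle=\frac m{|x_i|^2}\,x_i^T\Gamma_0x_i.$$
The first factor is bounded, and the second is a quadratic in $y_i$ of bounded norm. By sampling, $N^{-1}\sum_{\mathcal G}p(y_i)^2\le C\|p\|^2$ for all quadratics $p$ simultaneously. Hence
$$\sum_{\mathcal G}\langle\Gamma,\Phi_i-\Omega\rangle^2\le CN.\tag{6.2}$$

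Restart with unit weights. Let $\bar\Phi$ be the weighted mean of the $\Phi_i$, and let $\Gamma$ maximize $\sum\omega_i\langle\Gamma,\Phi_i-\bar\Phi\rangle^2$ over unit matrices. Let $e_i$ be the squared deviation of $\langle\Gamma,\Phi_i\rangle$ from the unweighted median of all $n$ values.

By (6.2) and $\alpha'>\frac12$, this median is within $C$ of $\langle\Gamma,\Omega\rangle$. So $\sum_{\mathcal G}e_i\le C_2N$ for a constant $C_2$. Filter, recomputing $\Gamma$ each time, while $\sum\omega_ie_i\ge4C_2N$.

At termination $\mathcal G$ retains weight at least $N/2$, and $\sum\omega_i\langle\Gamma,\Phi_i-\bar\Phi\rangle^2\le4C_2N$ for every unit $\Gamma$. Comparison with (6.2) gives $\|\bar\Phi-\Omega\|_F\le C$.

Truncate the eigenvalues of $\bar\Phi$ to an interval $[c,C]$ containing those of $\Omega$. This is a projection onto a convex set containing $\Omega$, so the result $\hat\Omega$ also has $\|\hat\Omega-\Omega\|_F\le C$. In the coordinates $\hat\Omega^{-1/2}x$, the true inverse shape is proportional to $\hat\Omega^{1/2}\Omega^{-1}\hat\Omega^{1/2}$. This matrix has eigenvalues in $[c,C]$ and lies within Frobenius distance $C$ of $I$. Normalizing its determinant gives a moderate pair $(\mu,K)$, with $c\le\varrho_0\le C$. ∎

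## REFERENCES

Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Nat. Acad. Sci. U.S.A.*, 89, 4816–4819.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 181–237.

Carbery, A., and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 233–248.

Chen, M.; Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 46, 1932–1960.

Cheng, Y.; Diakonikolas, I., and Ge, R. (2019). High-dimensional robust mean estimation in nearly-linear time. *Proc. SODA 2019*.

Collins, J.R. (1976). Robust estimation of a location parameter in the presence of asymmetry. *Ann. Statist.*, 4, 68–85.

Diakonikolas, I.; Iakovidis, G.; Kane, D.M., and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. *Proc. ICML 2025*.

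Diakonikolas, I.; Kamath, G.; Kane, D.M.; Li, J.; Moitra, A., and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *Proc. FOCS 2016*.

Diakonikolas, I.; Kane, D.M.; Kontonis, V.; Tzamos, C., and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. *Proc. COLT 2021*.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 73–101.

Ivkov, M., and Kothari, P.K. (2022). List-decodable covariance estimation. arXiv:2206.10942.

Karmalkar, S.; Klivans, A., and Kothari, P.K. (2019). List-decodable linear regression. *Proc. NeurIPS 2019*.

Lai, K.A.; Rao, A.B., and Vempala, S. (2016). Agnostic estimation of mean and covariance. *Proc. FOCS 2016*.

Lee, J.H.; Mehrotra, A., and Zampetakis, M. (2024). Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *Proc. FOCS 2024*.

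Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *J. Amer. Statist. Assoc.*, 87, 1025–1039.

Lubinsky, D.S. (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory*, 3, 1–105.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*, 12, 211–227.

Novikov, G. (2025). Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.

Raghavendra, P., and Yau, M. (2020). List decodable learning via sum of squares. *Proc. SODA 2020*.

Vári-Kakas, A., and Wiedmer, M. (2026). A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.

Wiens, D.P., and Zheng, Z. (1986). Robust *M*-estimators of multivariate location and scatter in the presence of asymmetry. *Canad. J. Statist.*, 14, 161–176.
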